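# Matching the Best Latent Feature Model with Extra Features: Algorithms and a Lattice Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model explains each observation as the sum of a subset of $K$ feature vectors. Known polynomial-time estimators either require special structure or leave an additive error, and they use more and more features as that error shrinks. We show that the optimal $K$-feature squared error can be matched on arbitrary rational data, with a number of features independent of the noise level, the dimension and the precision. For $N$ observations, a randomized polynomial-time algorithm finds such a dictionary with $O(K\log N)$ features, without computing the binary codes. A deterministic polynomial-time algorithm finds both dictionary and codes with $O(K^2+K\log N)$ features. The exponent 2 is optimal if, for every $\xi\in(0,1)$, subset sum with $n^{2-\xi}$-bit weights or learning with errors with modulus about $2^{n^{1-\xi}}$ is hard. Finally, approximating the number of latent features is equivalent, under quantum reductions, to the worst-case gap shortest vector problem. A ratio $O(K^{a}+\log N)$ corresponds to a lattice factor $2^{n^{a}}$, up to an arbitrarily small loss in $a$.

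## 1. Introduction

A mixture model assigns each observation to one class. A latent feature model (LFM) assigns it a set of features, whose vectors are added together (Griffiths & Ghahramani, 2005). Fitting the model means approximating a data matrix $X$ by $ZW$, where $Z\in\{0,1\}^{N\times K}$ holds the codes and $W\in\mathbb R^{K\times D}$ is the dictionary. Even the noiseless scalar problem, with positive integer features, is NP-complete (Collins et al., 2007).

Methods with guarantees have dealt with this difficulty in several ways. The spectral method of Tung & Smola (2014) assumes a specific distribution for the codes. Slawski et al. (2013) factor noiseless data with independent features in time exponential in $K$. Kueng & Tropp (2019) achieve polynomial time when $Z$ is also Schur independent. For the related problem in which both factors are binary, the approximation scheme of Velingker et al. (2023) is again exponential in $K$.

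Yen et al. (2017) sought an estimator that is tractable without a model for the data, and obtained one by allowing extra features. For bounded data, under a restricted strong convexity condition, their Latent Feature Lasso reaches excess risk $\epsilon$ with $O(K/\epsilon)$ features. An additive guarantee says little when an LFM fits the data very well. Expanding principal components in binary has a similar defect. To match the optimum it uses $O(K\log(N\cdot\mathrm{SNR}))$ features, where SNR is the ratio of $\|X\|_F^2$ to the optimal error. This is adequate when SNR is polynomial in $N$, but is unbounded in general.

In this paper we ask how many features an efficient algorithm needs in order to lose nothing against the best $K$-feature model, on every input. We obtain four answers.

- **The dictionary alone takes $O(K\log N)$ features.** Random integer combinations of the projected observations suffice (Theorem 1). They also satisfy a clipped risk bound for every distribution (Theorem 2).
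- **The dictionary and codes take $O(K^2+K\log N)$ features** (Theorem 3). For noiseless data with linearly independent features, $O(K\log K)$ suffice (Theorem 4).
- **The exponent 2 cannot be lowered**, under the subset sum or learning with errors assumption of Section 4.3. This holds even if the true dictionary is supplied (Theorem 5).
- **Counting features is a lattice problem.** Its approximation version reduces to the gap shortest vector problem, and there is a quantum reduction in the other direction (Theorem 6).

To our knowledge, no polynomial-time algorithm was known to achieve any finite approximation ratio on all inputs with $\mathrm{poly}(K,\log N)$ features.

The closest techniques come from cryptanalysis. Nguyen & Stern (1999) recover hidden subset sums from short integer relations among the observations. Notarnicola & Wiese (2021) extend this to hidden lattices, absorb noise by enlarging the lattice, and treat a decision version heuristically. These methods need large, generic weights, so that short relations among the observations also hold among the codes. On arbitrary data this fails. Our analysis allows such spurious relations and bounds their total cost (Lemma 4). The proof for random combinations adapts a pigeonhole and shift argument of Aggarwal & Regev (2013), which concerns discrete Gaussian vectors.

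## 2. Background

Let $X\in\mathbb Q^{N\times D}$ have rows $x_i^\top$. We assume $N\ge K+2\ge3$, since otherwise $Z=I$ is an adequate solution. Define

$$\mathrm{OPT}_K(X)=\min_{Z\in\{0,1\}^{N\times K},\,W\in\mathbb R^{K\times D}}\|X-ZW\|_F^2,$$

and let $\kappa(X)$ be the least $K$ with $\mathrm{OPT}_K(X)=0$. As in Yen et al. (2017), the loss and risk of a dictionary are

$$f(x;W)=\min_{z\text{ binary}}\tfrac12\|x-W^\top z\|^2,\qquad \mathcal R(W)=\mathbb E f(x;W).$$

Logarithms are in base 2. Running time counts bit operations, and $\mathrm{col}(A)$ is the column space of $A$.

**Lattices.** Write $\lambda_1(L)$ for the length of a shortest nonzero vector of a lattice $L$. In rank $j$, Minkowski's theorem gives $\lambda_1(L)\le\sqrt j\,(\det L)^{1/j}$.

The problem $\mathrm{SVP}_\gamma$ asks for a nonzero vector of length at most $\gamma\lambda_1(L)$. The problem $\mathrm{GapSVP}_\gamma$ asks, given $\beta$, to distinguish $\lambda_1(L)\le\beta$ from $\lambda_1(L)>\gamma\beta$. In rank $j$, $\mathrm{SVP}_{2^{(j-1)/2}}$ is solvable in deterministic polynomial time (Lenstra et al., 1982), and $\mathrm{SVP}_1$ in deterministic time $2^{O(j)}$ times a polynomial (Micciancio & Voulgaris, 2013). Hermite and Smith normal forms, with their transformations, are computable in polynomial time (Kannan & Bachem, 1979).

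**Heights.** A subspace $U\subseteq\mathbb R^n$ is *rational* if rational vectors span it. Its height is $h(U)=\det(U\cap\mathbb Z^n)$, with $h(\{0\})=1$ (Schmidt, 1967). We use two standard facts.

- $h(U)\ge1$ and $h(U^\perp)=h(U)$.
- For rational $U'\subseteq U$, the projection of $U\cap\mathbb Z^n$ orthogonal to $U'$ is a lattice of determinant $h(U)/h(U')$.

The second fact implies that

$$h(U+\mathbb Rc)\le h(U)\,\mathrm{dist}(c,U)\qquad\text{for }c\in\mathbb Z^n\setminus U.\tag{1}$$

## 3. Estimation with Extra Features

### 3.1. One Spare Principal Component

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$. Both estimators begin with a rational orthogonal projector $P$, of rank at most $K+1$, such that

$$\|X(I-P)\|_F^2\le\Big(1+\frac1{2N}\Big)\sum_{j>K+1}\sigma_j^2.\tag{2}$$

If $X$ has rank at most $K+1$, we project onto its row space. Otherwise $\log(1/\sigma_{K+2})$ is polynomially bounded in the input length, so a singular value decomposition to polynomially many bits suffices.

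The sum $\sum_{j>K}\sigma_j^2$ is at most $\mathrm{OPT}_K(X)$, by the Eckart–Young theorem. Its first term is at least a $1/N$ fraction of it. Therefore (2) gives

$$\|X(I-P)\|_F^2\le\Big(1-\frac1{2N}\Big)\mathrm{OPT}_K(X).\tag{3}$$

By Pythagoras, it remains to approximate $XP$ within squared error $\mathrm{OPT}_K(X)/(2N)$, using features in the range of $P$.

### 3.2. A Dictionary via Random Sums

**Algorithm 1.**

1. Compute $P$. Set $d=40K\lceil\log N\rceil$ and $m=8d$.
2. Draw $c_1,\dots,c_m$ independently and uniformly from $\{1,\dots,4N\}^N$. Set $v_j=PX^\top c_j$.
3. Return the dictionary $\hat W$ with the $3m$ features $v_j,\ 2v_j,\ -2v_j$.

Subset sums of these features include every combination of the $v_j$ with coefficients in $\{-2,\dots,2\}$. The algorithm needs no estimate of the noise level.

### 3.3. Codes via Short Relations

To compute codes, we first round the data. Let the rows $\psi_j$ of $\Psi$ be a rational orthogonal basis of the range of $P$, scaled so that $1/2\le\|\psi_j\|\le1$. For $\delta>0$, write $XP=\delta\tilde A\Psi$ and round the entries of $\tilde A$ to obtain an integer matrix $A_\delta$. Set $A_0=\nu X$, where $\nu$ is the least common denominator of $X$.

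Next we enclose the columns of the rounded matrix in a subspace of small height. Put

$$r=2K+1,\qquad M=5N^2,\qquad\theta=NM.$$

**Algorithm 2.** The input is an integer matrix $A$ with rows $a_i^\top$. Start with $R=\{0\}$. For $n=1,\dots,N$, perform the following stage.

1. Regard $R$ as a subspace of $V_n=\{c\in\mathbb R^n:\sum_{i\le n}c_ia_i=0\}$, by appending a zero coordinate.
2. If $R=V_n$, end the stage. Otherwise solve $\mathrm{SVP}_\gamma$ on the projection of $V_n\cap\mathbb Z^n$ orthogonal to $R$, obtaining $v$.
3. If $\|v\|\le\gamma\theta$, replace $R$ by $R+\mathbb Rv$ and return to step 2. Otherwise end the stage.

After each stage, abort unless

$$n-\dim R\le2r\quad\text{and}\quad h(R)\le M^r(\gamma\theta)^{2r}.\tag{4}$$

After stage $N$, return $U=R^\perp$. This subspace contains $\mathrm{col}(A)$.

**Algorithm 3.** Try $\delta=0$ and every power of two with $\tfrac14\nu^{-2}N^{-K-2}\le\delta^2\le\|X\|_F^2$. For each value:

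1. Run Algorithm 2 on $A_\delta$, and skip this value if it aborts.
2. Find a binary matrix $Z$ with $U\subseteq\mathrm{col}(Z)$, by the procedure of Lemma 5.
3. Fit $W$ to $X$ by least squares.

Return the pair with the smallest error.

## 4. Analysis

All proofs are in the Appendix. We have not optimized constants.

### 4.1. Risk Analysis

**Theorem 1.** For every $X$ and $K$, Algorithm 1 runs in polynomial time and returns $O(K\log N)$ features. With probability at least $1-N^{-10K}$,

$$\min_{Z\text{ binary}}\|X-Z\hat W\|_F^2\le\mathrm{OPT}_K(X).$$

For new observations some qualification is needed, since a sample may miss a rare feature of very large norm. We therefore clip the loss, at a level that the estimator need not know.

**Theorem 2.** Draw $2N$ independent observations from any distribution on $\mathbb R^D$. Run Algorithm 1, computing $P$ from the first half and the sums from the second. Then for every $W^*\in\mathbb R^{K\times D}$ and every $\tau>0$,

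$$\mathbb E\min\{f(x;\hat W),\tau\}\le\mathcal R(W^*)+C\tau\left(\sqrt{\frac{KD}{N}}+\frac{K\log N}{N}\right).$$

Here $C$ is an absolute constant. The expectation is over the sample, the algorithm and a fresh observation $x$.

If $\|x\|\le1$, clipping at $\tau=1/2$ has no effect. The expected excess risk then has, up to logarithms, the rate that Yen et al. (2017, Theorem 7) prove for the intractable empirical minimizer. Choosing $\tau=\mathcal R(W^*)/\epsilon$ gives clipped risk at most $(1+\epsilon)\mathcal R(W^*)$ from $\tilde O(KD/\epsilon^4)$ observations, however small $\mathcal R(W^*)>0$ may be.

### 4.2. Factorization

**Theorem 3.** Let $\gamma\ge1$ be an integer. Given an oracle for $\mathrm{SVP}_\gamma$ in rank at most $4K+3$, Algorithm 3 runs in deterministic time polynomial in the input length and $\log\gamma$. For every $X$ and $K$, it returns binary codes $\hat Z$ and a dictionary $\hat W$ with $O(K\log(\gamma N))$ features such that

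$$\|X-\hat Z\hat W\|_F^2\le\mathrm{OPT}_K(X).$$

In particular, this error is achieved without an oracle

- in polynomial time with $O(K^2+K\log N)$ features, or $O(K^2)$ features if $\mathrm{OPT}_K(X)=0$;
- in time $2^{O(K)}$ times a polynomial with $O(K\log N)$ features.

When there is no noise and the features are linearly independent, lattice reduction is unnecessary.

**Theorem 4.** Suppose the rational matrix $X$ equals $Z^*W^*$, where $Z^*\in\{0,1\}^{N\times K}$ is arbitrary and $W^*$ has linearly independent rows. Then an exact factorization with at most $3K\log K+5K$ features can be computed in deterministic polynomial time.

### 4.3. Lower Bound on the Number of Features

We use two average-case problems.

- **Subset sum**, $\mathrm{SS}(n,\ell)$ (Impagliazzo & Naor, 1996). Given uniform $w\in\mathbb Z_{2^\ell}^n$, distinguish $\langle w,z\rangle\bmod2^\ell$, for uniform $z\in\{0,1\}^n$, from a uniform residue.
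- **Learning with errors**, $\mathrm{LWE}(n,q)$ (Regev, 2009). For a uniform secret $s\in\mathbb Z_q^n$, distinguish polynomially many samples $(b,\langle b,s\rangle+e\bmod q)$ from uniform pairs. Each $b$ is uniform, and each $e$ is a rounded $\mathcal N(0,n)$ variable.

A problem is *hard* if no randomized polynomial-time algorithm has inverse-polynomial advantage. Known polynomial-time attacks on subset sum with $\ell\ge n$ require $\ell\ge n^{2-o(1)}$ (Lagarias & Odlyzko, 1985; Joux & Węgrzycki, 2024).

**Theorem 5.** Consider either of the following settings, with $N=\ell^2$.

- (a) $n\le\ell\le n^2$, $D=1$, and $K=n+\lceil\log n\rceil$.
- (b) $q\in[n,2^n]$ is prime, $\ell=\lfloor n\log q\rfloor$, $D=n$, and $K=3n(\lceil\log(2n^2+2)\rceil+1)$.

Suppose a polynomial-time algorithm on integer $N\times D$ matrices does one of the following with probability at least $2/3$.

- (i) It factors every $X$ with $\kappa(X)\le K$ exactly, using at most $\ell-2$ features. It may be given a valid $K$-feature dictionary.
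- (ii) It distinguishes $\kappa(X)\le K$ from $\kappa(X)>\ell-2$.

Then $\mathrm{SS}(n,\ell)$ in setting (a), or $\mathrm{LWE}(n,q)$ in setting (b), has a polynomial-time distinguisher with advantage $\Omega(1/N)$.

**Corollary 1.** Assume that for every $\xi\in(0,1)$, either $\mathrm{SS}(n,\lceil n^{2-\xi}\rceil)$ is hard, or $\mathrm{LWE}(n,q)$ is hard for primes with $\log q=\Theta(n^{1-\xi})$. Then for no $\xi>0$ does a polynomial-time algorithm compute codes and a dictionary with $K^{2-\xi}(\log N)^{O(1)}$ features and a finite approximation ratio on all inputs.

Under this assumption, Theorem 1 and Corollary 1 separate two tasks. A nearly linear number of features suffices for learning a good dictionary, while efficiently encoding the data takes a nearly quadratic number.

### 4.4. Counting the Features

Selecting $K$ is a main purpose of nonparametric LFMs. For $K'\ge K$, let $\mathrm{Count}(K,K')$ be the following problem. Given $X$ and a rational $t\ge0$, distinguish

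$$\mathrm{OPT}_K(X)\le t\ \ \text{(yes)}\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor K'\rfloor}(X)>t\ \ \text{(no)}.$$

**Theorem 6.**

- (a) There is a constant $C$ such that, for every integer $\gamma\ge1$, $\mathrm{Count}(K,CK\log(\gamma N))$ reduces in randomized polynomial time to one instance of $\mathrm{GapSVP}_\gamma$ of rank at most $4K+2$.
- (b) For large $n$, with the parameters of Theorem 5(b) and $K\le\ell-2$, $\mathrm{GapSVP}_{qn}$ in rank $n$ reduces in quantum polynomial time to $\mathrm{Count}(K,\ell-2)$ with $t=0$.
- (c) For each $a\in[0,1)$, the following are equivalent.
  1. For every $\xi>0$, GapSVP with factor $2^{n^{a+\xi}}$ in rank $n$ has a quantum polynomial-time algorithm.
  2. For every $\xi>0$, there is a constant $C_\xi$ such that $\mathrm{Count}(K,C_\xi K(K^{a+\xi}+\log N))$ has a quantum polynomial-time algorithm.

Thus the best approximation ratio for the number of features has the same exponent as the logarithm of the best lattice approximation factor, for quantum algorithms.

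## 5. Conclusion

The optimal error of a latent feature model can be matched in polynomial time on any data. Under the stated assumptions, the number of features needed to do so with codes has exponent exactly 2.

Our estimators do not recover the true features, which need not be identifiable. We do not know whether the $\log N$ terms can be removed. The equivalence in Theorem 6 concerns counting: for factorization, the upper bound uses the search problem SVP, and we do not know whether GapSVP suffices.

## 6. Appendix

### 6.1. Comparison of Guarantees

Table 1: Number of features and running time. "Independent" refers to the rows of the true dictionary.

| Method | Data | Features | Time | Guarantee |
|---|---|---|---|---|
| Slawski et al. | noiseless, independent | $K$ | $2^K\,$poly | exact |
| Kueng & Tropp | as above, $Z$ Schur independent | $K$ | poly | exact |
| Latent Feature Lasso | bounded, restricted strong convexity | $O(K/\epsilon)$ | poly | excess risk $\epsilon$ |
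| Theorem 1 | any | $O(K\log N)$ | poly, randomized | $\le\mathrm{OPT}_K$, no codes |
| Theorem 3 | any | $O(K^2+K\log N)$ | poly | $\le\mathrm{OPT}_K$ |
| Theorem 3 | any | $O(K\log N)$ | $2^{O(K)}\,$poly | $\le\mathrm{OPT}_K$ |
| Theorem 4 | noiseless, independent | $O(K\log K)$ | poly | exact |

### 6.2. Proof of Theorem 1

Fix a projector $P$ of rank at most $K+1$ and a number $s\ge0$. Put $\eta=s/N^3$. We work with pairs $u=(z,e)\in\mathbb Z^K\times\mathrm{range}(P)$.

Call $u$ *bounded* if $\|z\|_\infty\le4N^2$ and $\|e\|\le4N^2s$. Say that $u_1,\dots,u_k$ *cover* $u$ if there are $\epsilon_j\in\{-1,0,1\}$ with

$$u-\sum_j\epsilon_ju_j=(0,e'),\qquad\|e'\|\le\eta.$$

**Lemma 1.** A sequence of bounded pairs, none of which is covered by its predecessors, has length less than $d=40K\lceil\log N\rceil$.

*Proof.* Suppose there is such a sequence of length $d$. The sums of two distinct subsets either differ in their first components, or differ by more than $\eta$ in their second. Otherwise the last element of the symmetric difference would be covered by its predecessors.

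There are at most $(8N^2d+1)^K$ possible first components. For each of them, a volume bound allows at most $(8N^5d+1)^{K+1}$ second components. If $s=0$, it allows only one. Since $d\le40N^2$ and $N\ge3$,

$$N^{40K}\le2^d\le(9N^5d)^{3K}\le(360N^7)^{3K}\le N^{39K},$$

a contradiction. ∎

**Lemma 2.** Suppose $x_i=W^\top z_i+e_i$, with $z_i\in\{0,1\}^K$ and $\|e_i\|\le s$ for $i=1,\dots,N$. With probability at least $1-N^{-10K}$ over $c_1,\dots,c_m$, every vector $PX^\top a$ with $a\in\{-1,0,1\}^N$ is within $2\eta$ of a subset sum of the features of $\hat W$.

*Proof.* Define the additive maps

$$u(c)=\Big(\sum_ic_iz_i,\ \sum_ic_iPe_i\Big),\qquad\phi(z,e)=PW^\top z+e,$$

so that $\phi(u(c))=PX^\top c$. For $c$ uniform on $\{1,\dots,4N\}^N$, the pair $u(c)$ is always bounded. Call a list of pairs *saturated* if it covers $u(c)$ with probability at least $3/4$. Extending a list preserves saturation.

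Let $I_j=1$ if the list $u(c_1),\dots,u(c_{j-1})$ is saturated or fails to cover $u(c_j)$, and let $I_j=0$ otherwise. Given the past, $I_j=1$ with probability at least $1/4$. Hence $\sum_jI_j$ stochastically dominates a binomial variable of mean $2d$. By the Chernoff bound,

$$\Pr\Big(\sum_jI_j<d\Big)\le e^{-d/4}\le N^{-10K}.$$

If the final list is not saturated, then none of its prefixes is, and Lemma 1 gives $\sum_jI_j<d$. So the final list is saturated with the stated probability.

Assume it is saturated, and fix $a$. The laws of $c$ and $c+a$ are within total variation distance $\|a\|_1/(4N)\le1/4$. The list therefore covers $u(c+a)$ with probability at least $1/2$. For some value of $c$, it covers both $u(c)$ and $u(c+a)$. Subtracting gives

$$u(a)=\sum_jb_ju(c_j)+(0,e'),\qquad b_j\in\{-2,\dots,2\},\quad\|e'\|\le2\eta.$$

Applying $\phi$ proves the lemma. ∎

To prove Theorem 1, take an optimal $K$-feature model and let $s=\max_i\|e_i\|$, so that $s^2\le\mathrm{OPT}_K(X)$. Apply Lemma 2 with $a$ ranging over the standard basis vectors. The total squared error in approximating $XP$ is at most

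$$4N\eta^2=4s^2/N^5\le\mathrm{OPT}_K(X)/(2N).$$

Adding (3) completes the proof. ∎

### 6.3. Proof of Theorem 2

Assume $\mathcal R^*=\mathcal R(W^*)$ is finite. For real observations, $P$ can be any projector of rank at most $K+1$ satisfying (2). Let

$$g_P(x)=\min\{\tfrac12\|(I-P)x\|^2,\tau\}.$$

We first bound $\mathbb Eg_P$. Write $P=B^\top B$ with $B\in\mathbb R^{(K+1)\times D}$. For $y<\tau$, the condition $g_P(x)>y$ is a quadratic inequality in the parameters $(B,y)$. By Warren (1968), the sets it defines have VC dimension $O(KD)$.

For a class of VC dimension $V$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{V/N})$ (Devroye & Lugosi, 2001). Integrate this bound over $y\in[0,\tau)$. By (3), the empirical mean of $g_P$ on the first half is at most $1-1/(2N)$ times that of $f(\cdot\,;W^*)$. Consequently,

$$\mathbb Eg_P(x)\le\Big(1-\frac1{2N}\Big)\mathcal R^*+O\big(\tau\sqrt{KD/N}\big).\tag{5}$$

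Now condition on $P$. Call the second half $x_1,\dots,x_N$ and the fresh observation $x_0$. Write $x_i=W^{*\top}z_i+e_i$, where $z_i$ is an optimal code chosen by a fixed rule. Let $s=\max_{0\le i\le N}\|e_i\|$ and $u_i=(z_i,Pe_i)$.

By Lemma 1, fewer than $d$ of these $N+1$ pairs fail to be covered by all the others. The pairs are exchangeable and $s$ is symmetric in the observations. So $u_0$ is covered by the others except with probability at most $d/(N+1)$. When it is covered, $Px_0$ is within $\eta$ of $PX^\top a$ for some $a\in\{-1,0,1\}^N$.

Apply Lemma 2 conditionally on all the observations. Outside an event of probability at most $d/(N+1)+N^{-10K}$, we obtain

$$f(x_0;\hat W)\le\tfrac12\|(I-P)x_0\|^2+\tfrac92\eta^2.$$

The exceptional event contributes $O(\tau K\log N/N)$ to the clipped risk. Since $\mathbb Es^2\le2(N+1)\mathcal R^*$,

$$\tfrac92\mathbb E\eta^2\le9(N+1)\mathcal R^*/N^6\le\mathcal R^*/(2N).$$

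Combining these bounds with (5) proves the theorem. ∎

### 6.4. Proof of Theorem 3

Call an integer matrix $A$ *structured* if $\mathrm{col}(A)\subseteq\mathrm{col}(G)$ for some $G\in\mathbb Z^{N\times r}$ with entries at most $5N$ in absolute value. Say that $\delta$ *matches* $t$ if $\delta=t=0$, or if $\delta$ is a power of two with $t/(4N^2)\le\delta^2\le t/N^2$. Every $t\ge0$ has a matching $\delta$.

**Lemma 3.** Let $\delta$ match $t$.

- (a) If $\mathrm{OPT}_K(X)\le t$, then $A_\delta$ is structured.
- (b) If $\|X(I-P)\|_F^2\le(1-\frac1{2N})t$ and $\mathrm{col}(A_\delta)\subseteq\mathrm{col}(Z)$, then $\min_W\|X-ZW\|_F^2\le t$.

*Proof.* For $t=0$, both claims follow from $\mathrm{col}(A_0)=\mathrm{col}(X)$. Let $t>0$.

For (a), take an optimal pair $(Z^*,W^*)$. Its residuals satisfy $\|e_i\|\le\sqrt t$. In the basis $(\delta\psi_j)$, each coordinate of $Pe_i$ has absolute value at most $2\sqrt t/\delta\le4N$. Round the coordinates of $W^*P$ in this basis to an integer matrix $B$. Then $E=A_\delta-Z^*B$ is an integer matrix, and its entries have absolute value at most

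$$\tfrac12+\tfrac K2+4N\le5N.$$

Take $G=[Z^*,E]$, padded with zero columns.

For (b), rounding gives $\|XP-\delta A_\delta\Psi\|_F^2\le N(K+1)\delta^2/4\le t/(4N)$. Hence $\|X-\delta A_\delta\Psi\|_F^2\le t$. The matrix $\delta A_\delta\Psi$ has the form $ZW$. ∎

The next lemma is the main step. Algorithm 2 may accept nearly $N$ relations, and each can multiply the height by $\gamma\theta$. We show that only $2r$ of these factors need to be counted.

**Lemma 4.** If $A$ is structured, then (4) holds after every stage of Algorithm 2.

*Proof.* Fix a stage $n$, and let $R$ be the subspace at its end. By the stopping rule,

$$\mathrm{dist}(c,R)>\theta\quad\text{for all }c\in(V_n\cap\mathbb Z^n)\setminus R.\tag{6}$$

Let $G_n$ consist of the first $n$ rows of $G$, and put $F=\mathrm{col}(G_n)^\perp\subseteq V_n$. Then $F$ has codimension at most $r$. The columns of $G_n$ have norm at most $M$, so (1) and duality give $h(F)\le M^r$.

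Choose a rational subspace $S\subseteq F$ minimizing $h(S)M^{-\dim S}$. A minimizer exists because squared heights are positive integers. This choice comes from the canonical filtration of a lattice (Grayson, 1984), and is used only in the analysis. Comparison with $F$ gives

$$h(S)M^{\dim F-\dim S}\le M^r.$$

Since $h(S)\ge1$, it follows that

$$h(S)\le M^r,\qquad n-\dim S\le2r.\tag{7}$$

We claim that $S\subseteq R$. Otherwise $S'=S\cap R$ has codimension $j\ge1$ in $S$. By minimality, the projection of $S\cap\mathbb Z^n$ orthogonal to $S'$ has determinant $h(S)/h(S')\le M^j$. Minkowski's theorem gives an integer vector $c\in S\setminus S'$ with

$$\mathrm{dist}(c,R)\le\mathrm{dist}(c,S')\le\sqrt j\,M\le\theta.$$

This vector lies in $V_n\setminus R$, contradicting (6). The claim follows, and with it the dimension bound in (4).

Each vector accepted so far is the projection of an integer vector. List these integer vectors in order as $c_1,\dots,c_k$, padded with zeros. They span $R$, and each is within $\gamma\theta$ of the span of its predecessors. Consider the chain

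$$S_i=S+\mathrm{span}(c_1,\dots,c_i),\qquad S_0=S,\quad S_k=R.$$

By (7), at most $2r$ of its inclusions are strict. By (1), each strict inclusion multiplies the height by at most $\gamma\theta$. Hence $h(R)\le M^r(\gamma\theta)^{2r}$. ∎

It remains to turn small height into few binary vectors.

**Lemma 5.** Let $U\subseteq\mathbb R^N$ be rational of dimension $k\ge1$. Let the columns of $Y\in\mathbb Z^{N\times k}$ be a basis of $U\cap\mathbb Z^N$, and let $\Delta$ be the largest absolute value of a $k\times k$ minor of $Y$. Then $\Delta\le h(U)$. Moreover, one can find in deterministic polynomial time a binary $Z$ with $U\subseteq\mathrm{col}(Z)$ and at most $4\log\Delta+k\log k+5k$ columns.

*Proof.* The first claim is the Cauchy–Binet formula.

Choose independent rows $b_1,\dots,b_k$ of $Y$. If some row has a coefficient of absolute value greater than 2 in this basis, exchange it for the corresponding basis vector. This more than doubles the absolute determinant, so there are at most $\log\Delta$ exchanges. At the end, every row has all its coefficients in $[-2,2]$. This is the barycentric spanner construction of Awerbuch & Kleinberg (2008).

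Let $L$ be the lattice generated by the $b_j$. Smith normal form gives an explicit isomorphism

$$\mathbb Z^k/L\cong\bigoplus_l\mathbb Z/n_l\mathbb Z,\qquad n_l\ge2,\quad\prod_ln_l\le\Delta.$$

Let $g_l$ generate the $l$-th factor. For each $0\le j<\lceil\log n_l\rceil$, choose the representative of $2^jg_l$ whose coefficients in the basis $b_1,\dots,b_k$ lie in $[0,1)$. This gives $p\le2\log\Delta$ vectors. Binary expansion in each cyclic factor expresses every coset as a subset sum of them.

Subtract the appropriate subset sum from each row of $Y$. The remainder lies in $L$, and its coefficients are integers in $[-p-2,2]$. Put $\mu=\lceil\log(p+3)\rceil$. Each such integer has an explicit representation as a subset sum of $1,2,\dots,2^{\mu-1},-2^\mu$.

We have thus written $Y=ZV$, where $Z$ is binary with $p+k(\mu+1)$ columns. The inequality $\log y\le y$ gives $k\log(p+3)\le k\log k+p+3$. So the number of columns is at most $2p+k\log k+2k+3$, which proves the lemma. ∎

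We now prove Theorem 3. Let $t=\mathrm{OPT}_K(X)$, and let $Z_0$ be a maximal independent set of columns of an optimal code matrix. The least squares formula shows that $\nu^2\det(Z_0^\top Z_0)\,t$ is an integer. The determinant is at most $N^K$, so either $t=0$ or $\nu^{-2}N^{-K}\le t\le\|X\|_F^2$. Algorithm 3 therefore tries a value of $\delta$ matching $t$.

For this value, Lemmas 3(a) and 4 show that Algorithm 2 does not abort. By (3) and Lemma 3(b), the resulting error is at most $t$. Every run that does not abort has $\dim U\le2r$ and $\log h(U)=O(K\log(\gamma N))$. Lemma 5 then gives the stated number of features. If $U=\{0\}$, no features are needed.

For the running time, there are polynomially many values of $\delta$. Each run makes at most $2N$ oracle calls, since every call either increases $\dim R$ or ends a stage. By (4) at the previous stage, each queried lattice has rank at most $2r+1=4K+3$.

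Every intermediate $R$ has height at most $(\gamma\theta)^N$, by (1). We store it in reduced echelon form. Its entries are ratios of minors of a basis of $R\cap\mathbb Z^n$, and these minors are at most $h(R)$ in absolute value. All numbers therefore have polynomial length. The required lattice bases are found by Hermite normal form.

Taking $\gamma=2^r$ and $\gamma=1$ gives the two special cases. If $t=0$, first delete repeated rows, after which $N\le2^K$. ∎

### 6.5. Proof of Theorem 4

The case $X=0$ is trivial. Otherwise $U=\mathrm{col}(X)=\mathrm{col}(Z^*)$ has dimension $1\le k\le K$, and it is computable from $X$. Let $Y$ be as in Lemma 5, and let $Z_0$ consist of $k$ independent columns of $Z^*$.

Then $Z_0=YT$ for a nonsingular integer matrix $T$. Each maximal minor of $Y$ is therefore no larger in absolute value than the corresponding minor of $Z_0$. Hadamard's inequality gives $\Delta\le k^{k/2}$, and Lemma 5 returns at most $3k\log k+5k$ columns. The dictionary is obtained by solving a linear system. ∎

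### 6.6. Proof of Theorem 5 and Corollary 1

**Lemma 6.** Let $\ell\ge3$ and $N=\ell^2$. If the rows of $X$ are independent and uniform on a finite set of at least $2^\ell$ points, then $\Pr(\kappa(X)\le\ell-2)\le2^{-N}$.

*Proof.* Put $k=\ell-2$ and fix $Z\in\{0,1\}^{N\times k}$. If $X=ZW$, then the rows of $X$ indexed by a row basis of $Z$ determine all the others. This has probability at most $2^{-\ell(N-k)}$. A union bound over $Z$ gives $2^{Nk-\ell N+\ell k}\le2^{-N}$. ∎

In each setting we describe a *planted* distribution on rows that can be sampled from public information. The challenge will supply one row that is either planted or uniform.

*Setting (a).* A planted row is $\langle w,z\rangle\bmod2^\ell$, with all residues represented in $[0,2^\ell)$. It equals $\langle w,z\rangle-2^\ell c$ for an integer $0\le c<n$. It is therefore a subset sum of the $w_j$ and the numbers $-2^{\ell+j}$, $0\le j<\lceil\log n\rceil$. These form a public dictionary of size $K$.

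*Setting (b).* We eliminate the secret, as in the normal form of Applebaum et al. (2009). Group $2n$ samples into $(B_1,y_1)$ and $(B_2,y_2)$, with $B_1,B_2\in\mathbb Z_q^{n\times n}$. The matrix $B_1$ is invertible with probability at least $1/4$, and we reject if it is not. Form

$$\Gamma=[-B_2B_1^{-1},\ I],\qquad x=y_2-B_2B_1^{-1}y_1\pmod q,$$

with entries in $[0,q)$. For LWE samples, $x=\Gamma e\bmod q$, where $e$ is the error vector. This is the planted distribution. For uniform samples, $x$ is uniform and independent of $\Gamma$.

With probability $1-o(1)$, all errors in $N$ planted rows have absolute value at most $n$. Each row is then $\Gamma e-qc$ for an integer vector $c$ with $\|c\|_\infty\le2n^2+1$. Expand the $3n$ coordinates of $(e,c)$ in signed binary, as in Lemma 5. This gives a public dictionary of size $K$.

*The distinguisher.* Define a test on matrices as follows. Under hypothesis (ii), accept if the algorithm answers $\kappa(X)\le K$. Under hypothesis (i), run the algorithm for its allotted time with the public dictionary, and accept if it returns a valid factorization with at most $\ell-2$ features.

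The test accepts $N$ independent planted rows with probability at least $2/3-o(1)$. By Lemma 6, it accepts $N$ uniform rows with probability at most $1/3+o(1)$.

Choose $i\in\{1,\dots,N\}$ uniformly and place the challenge in row $i$. Fill the earlier rows with planted samples and the later rows with uniform ones. The differences of acceptance probabilities telescope, so the test has advantage $\Omega(1/N)$ on the challenge. This proves Theorem 5.

For Corollary 1, a finite approximation ratio forces an exact factorization whenever $\mathrm{OPT}_K(X)=0$. We may assume $\xi<1$, and we apply the hardness assumption with $\xi/2$. Then $\ell=\Theta(n^{2-\xi/2})$ and $K=O(n\log n)$. Hence $K^{2-\xi}(\log N)^{O(1)}\le\ell-2$ for large $n$, and Theorem 5 gives a contradiction. ∎

### 6.7. Proof of Theorem 6

*Part (a).* If $\|X(I-P)\|_F^2>(1-\frac1{2N})t$, answer no. This is justified by (3). Otherwise let $A=A_\delta$, where $\delta$ matches $t$. By Lemma 3, $A$ is structured on yes instances, and $\kappa(A)>K'$ on no instances.

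Let $m=2r$. Draw $c_1,\dots,c_m$ independently and uniformly from $\{0,1\}^N$, and form the lattice

$$L=\Big\{b\in\mathbb Z^m:\sum_jb_jA^\top c_j=0\Big\}.$$

Put $T=2mM$ and $\beta=mT$. If $L=\{0\}$, answer no. Otherwise output the instance $(L,\beta)$.

On a yes instance, the vectors $G^\top c_j\in\mathbb Z^r$ have entries at most $M$ in absolute value. Their combinations with coefficients in $\{0,\dots,T\}$ take at most

$$(2mTM+1)^r=(T^2+1)^r<(T+1)^m$$

values, so two of them coincide. The difference $b$ of their coefficient vectors makes $\sum_jb_jc_j$ orthogonal to $\mathrm{col}(G)$, and hence to $\mathrm{col}(A)$. Thus $b$ is a nonzero vector of $L$ with $\|b\|\le\beta$.

On a no instance, choose a maximal set of rows of $A$ whose subset sums are all distinct, and let $k$ be its size. By maximality, every row is a combination of these rows with coefficients in $\{-1,0,1\}$. So $2k\ge\kappa(A)>K'$.

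Condition on the coordinates of $c_j$ outside this set. Then $A^\top c_j$ takes any given value with probability at most $2^{-k}$. By independence, a fixed nonzero $b$ belongs to $L$ with probability at most $2^{-k}$. A union bound gives

$$\Pr\big(L\text{ has a nonzero vector of length}\le\gamma\beta\big)\le(3\gamma\beta)^m\,2^{-K'/2}.$$

Since $m=O(K)$ and $\beta=N^{O(1)}$, this is at most $1/N$ when $K'=CK\log(\gamma N)$ and $C$ is large enough.

*Part (b).* We use the following theorem of Regev (2009), in the form for arbitrary moduli due to Peikert et al. (2017). Let $0<\alpha<1$ and $\alpha q>2\sqrt n$. Then GapSVP with factor $\tilde O(n/\alpha)$ in rank $n$ reduces in quantum polynomial time to decision LWE with modulus $q$ and Gaussian errors of standard deviation $\alpha q/\sqrt{2\pi}$. The $\tilde O$ hides factors logarithmic in $n$.

Take $\alpha=\sqrt{2\pi n}/q$. The factor is then at most $qn$ for large $n$. Rounding the samples gives $\mathrm{LWE}(n,q)$, which Theorem 5 reduces to $\mathrm{Count}(K,\ell-2)$ with $t=0$. That distinguisher eliminates the secret, so repetition on fresh samples amplifies its advantage.

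*Part (c).* Statement 1 implies statement 2 by part (a), with $\log\gamma=\lceil(4K+2)^{a+\xi}\rceil$.

Conversely, assume statement 2. It suffices to treat $\xi$ with $a+\xi<1$. Choose a prime $q$ with $\log q=\Theta(n^{a+2\xi/3})$. With the parameters of Theorem 5(b), for large $n$,

$$C_{\xi/3}\,K\big(K^{a+\xi/3}+\log N\big)\le\ell-2\qquad\text{and}\qquad qn\le2^{n^{a+\xi}}.$$

The algorithm of statement 2 for $\xi/3$ therefore solves $\mathrm{Count}(K,\ell-2)$, and part (b) gives statement 1. ∎
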